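# Dimension-Free Risk Bounds for Learning a Single Neuron without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass learning of a single neuron whose input dimension may exceed the sample size $N$. Wu et al. (2023) proved dimension-free, instance-wise risk bounds for GLM-tron when the activation is ReLU and the features are sign-symmetric. We obtain such bounds without symmetry, for every monotone Lipschitz activation that satisfies a local curvature condition, in both the well-specified and misspecified settings. The algorithm is a restarted form of GLM-tron with the same order of cost per sample. In the symmetric ReLU case, our bounds also remove a logarithmic factor and a signal-dependent term from the earlier last-iterate bounds.

We further show that the change of algorithm is necessary. On a two-dimensional ReLU problem with asymmetry $\theta$, GLM-tron has excess risk $\Omega(\theta/\sqrt N)$ for all prescribed stepsizes in $[0,1]$ and all averaging weights, while the restarted algorithm attains $O(1/N)$. A matching upper bound for GLM-tron shows that this price of asymmetry is exact.

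## 1 Introduction

A model with more parameters than samples can still be learned accurately if its features concentrate on few directions. For linear regression this is understood instance by instance, through bounds that depend on the covariance spectrum and not on the dimension (Bartlett et al., 2020; Zou et al., 2021; Wu et al., 2022).

Wu et al. (2023) extended this theory to a ReLU neuron with sign-symmetric features. Since $\mathrm{ReLU}(s)=(s+|s|)/2$, symmetry makes the expected update of their algorithm exactly linear. Linearity is typically lost if the features are skewed, if there is an intercept, or if ReLU is replaced by a sigmoid. This paper treats the resulting nonlinear problem.

**High-Dimensional Neuron Regression.** Let $\mathbb H$ be a separable Hilbert space, and let $\phi:\mathbb R\to\mathbb R$ be known, non-decreasing and 1-Lipschitz. From $N$ independent copies of $(x,y)\in\mathbb H\times\mathbb R$, we seek a small value of
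$$\mathcal R(w):=\mathbb E\big(\phi(x^\top w)-y\big)^2 .$$
The algorithm studied by Wu et al. (2023) starts from $w_0$ and iterates
$$w_t=w_{t-1}-\gamma_t\big(\phi(x_t^\top w_{t-1})-y_t\big)x_t. \tag{GLM-tron}$$

Our algorithm, *restarted GLM-tron*, runs in epochs. During an epoch, $\phi$ is evaluated at a fixed *anchor* $a$. Given a stepsize $\gamma$ and $2n$ fresh samples, the epoch computes
$$v_0=w_0,\qquad v_t=v_{t-1}-\gamma\big(\phi(x_t^\top a)+x_t^\top(v_{t-1}-a)-y_t\big)x_t,\qquad \tilde a=\frac1n\sum_{t=n+1}^{2n}v_t, \tag{R-tron}$$
and proposes $\tilde a$ as the next anchor. Every epoch starts again from the original $w_0$. Section 3 gives the schedule.

**Contribution 1 (Well-Specified Setting).** Under a curvature condition, (R-tron) satisfies the bias–variance bound of least-squares SGD, with an exponentially decaying bias and no logarithmic factor in the variance (Theorem 4.3). The condition covers the setting of Wu et al. (2023). It also covers ReLU with any centered log-concave features, and the sigmoid with any hypercontractive features. We prove an instance-wise lower bound of the same form.

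**Contribution 2 (Misspecified Setting).** Without a model for the labels, the same bound holds with an additional $O(\mathrm{OPT})$ term (Theorem 5.1). The bound of Wu et al. (2023) contains a term proportional to $\|w_*\|_H^2$, which ours does not.

**Contribution 3 (Comparison with GLM-tron).** We bound the risk of averaged (GLM-tron) in terms of an asymmetry parameter $\theta$ (Theorem 6.1), and show that the resulting $\theta/\sqrt N$ rate is tight (Theorem 6.2). In particular, the main theorem of Wu et al. (2023) becomes false for their algorithm under any fixed amount of asymmetry.

**Contribution 4 (Techniques).** Restarting from $w_0$ turns an epoch into an approximate contraction in the prediction norm, uniformly over the spectrum. This replaces a matrix recursion by a scalar one. The lower bound for (GLM-tron) uses a characteristic function to treat all stepsize sequences at once.

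**Paper Organization.** Section 2 discusses earlier work, and Section 3 states the assumptions. Sections 4, 5 and 6 contain the first three contributions. Section 7 explains the arguments, and Section 8 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Learning a Single Neuron.** Kakade et al. (2011) introduced GLM-tron and proved an $\tilde O(N^{-1/2})$ rate for monotone Lipschitz activations and bounded data. Frei et al. (2020) studied gradient descent on the squared loss. Diakonikolas et al. (2020) and Wang et al. (2023) obtained constant-factor agnostic guarantees from the curvature of a convex surrogate. Our Assumption 3.4 is a prediction-norm version of their conditions.

These guarantees are not expressed through an effective dimension. Those of Wu et al. (2023) are, and they are the results we improve. Their symmetry conditions also appear in later work on private ReLU regression (Ding et al., 2025).

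**Spectral Bounds beyond Least Squares.** Marteau-Ferey et al. (2019) and Beugnot et al. (2021) proved effective-dimension rates for batch estimators with self-concordant losses, a class that excludes the ReLU surrogate. Bai et al. (2025) proved optimal online rates for general losses with spherical kernels, by truncating in a known basis. Our algorithm uses neither a smooth activation nor knowledge of an eigenbasis.

**Reductions to Least Squares.** Solving a generalized linear problem through a sequence of quadratic problems is an established idea (Bach and Moulines, 2013; Agarwal et al., 2014). The closest algorithm is that of Chen et al. (2026). Its inner stochastic gradient has the same form as ours, and it uses momentum and warm starts. Their main theorem assumes a loss that is strongly convex in the prediction, which excludes ReLU, and a covariance with a positive smallest eigenvalue. Its statistical term grows with the ambient dimension. They also describe an extension to weakly convex objectives. What we add is the restart from $w_0$ and the spectral bounds that it yields.

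**Bias of Stochastic Approximation.** Constant-stepsize methods have a stationary bias of order $\gamma$ on smooth problems (Dieuleveut et al., 2020), and of order $\sqrt\gamma$ on some nonsmooth ones (Zhang et al., 2024). Jiang and Pananjady (2026) study the finite-sample suboptimality of averaged stochastic approximation. Theorem 6.2 turns the $\sqrt\gamma$ effect into a finite-sample obstruction that no schedule avoids.

## 3 Preliminaries

Fix a reference parameter $w_*$, and put $\epsilon:=y-\phi(x^\top w_*)$ and $u:=w_0-w_*$. We assume that $\|x\|$ and $y$ have finite second moments.

**Definition 3.1 (Spectral quantities).** Let $H:=\mathbb E[xx^\top]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. After discarding its kernel, we take them to be positive. Let $u_i$ be the coordinates of $u$ in the eigenbasis. For a *horizon* $T>0$, define
$$D(T):=\sum_i\min\{1,T^2\lambda_i^2\},\qquad W(T):=\sum_i\min\{\lambda_i,1/T\}\,u_i^2,$$
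$$\mathrm{Bias}(T):=\sum_i\lambda_ie^{-2T\lambda_i}u_i^2\ \le\ \overline{\mathrm{Bias}}(T):=\sum_i\lambda_i\min\{1,(T\lambda_i)^{-2}\}\,u_i^2 .$$

**Assumption 3.2 (Fourth moments).** For some $R<\infty$ and $\alpha\in[1,\infty]$,
$$\mathbb E[\|x\|^2xx^\top]\preceq R^2H,\qquad \mathbb E[(x^\top Ax)\,xx^\top]\preceq\alpha\operatorname{tr}(AH)\,H\quad\text{for all }A\succeq0 .$$

The second condition is hypercontractivity, and $\alpha=\infty$ means that it is not imposed. If $\alpha<\infty$, one may take $R^2=\alpha\operatorname{tr}H$. Taking traces in the first condition gives $\operatorname{tr}H\le R^2$. We write
$$M(T):=\min\{\alpha D(T),\,TR^2\}.$$

**Assumption 3.3 (Noise).** $\mathbb E[\epsilon^2xx^\top]\preceq\sigma^2H$.

The proofs of Wu et al. (2023) use this condition in both settings. Next, define
$$\Delta(w):=\mathbb E\big(\phi(x^\top w)-\phi(x^\top w_*)\big)^2,\qquad \Psi(w):=\mathbb E\big[\big(\phi(x^\top w)-\phi(x^\top w_*)\big)\,x^\top(w-w_*)\big].$$

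**Assumption 3.4 (Curvature).** There are $\mu\in(0,1]$ and $B\in(0,\infty]$ such that $\|u\|_H\le B$ and
$$\Psi(w)\ge\mu\|w-w_*\|_H^2\qquad\text{whenever }\|w-w_*\|_H\le5B .$$
If $B<\infty$, we also require $\alpha<\infty$.

**Proposition 3.5 (Examples).** *Assumption 3.4 holds in each of the following cases.*

*(A) $\phi=\mathrm{ReLU}$, and $\mathbb E[xx^\top\mathbb 1\{x^\top w>0\}]=\mathbb E[xx^\top\mathbb 1\{x^\top w<0\}]$ for all $w$. Here $\mu=1/2$ and $B=\infty$.*

*(B) $\phi=\mathrm{ReLU}$, $\dim\mathbb H\ge2$, and for all $H$-orthonormal $v,v'$ the pair $(x^\top v,x^\top v')$ has density at least $\beta$ on the centered disc of radius $r$. Here $\mu=\pi\beta r^4/8$ and $B=\infty$.*

*(C) $\alpha<\infty$, $\phi$ has slope at least $c_0>0$ on $[l-\tau,l'+\tau]$ for some $\tau>0$, and $\mathbb E[xx^\top\mathbb 1\{l\le x^\top w_*\le l'\}]\succeq\kappa H$ with $\kappa>0$. Here any finite positive $B\ge\|u\|_H$ is allowed, with*
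$$\mu=\frac{c_0\kappa}2\min\Big\{1,\frac{\tau}{5B}\sqrt{\frac{\kappa}{2\alpha}}\Big\}.$$

Case (A) follows from Assumption 3.2 of Wu et al. (2023). Case (B) includes all centered log-concave features, with an absolute $\mu$. Indeed, their whitened planar marginals are isotropic and log-concave, and such densities exceed an absolute constant on the disc of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14). Case (C) permits an intercept. When $\phi'$ is continuous and positive, it applies to every hypercontractive distribution (Appendix A).

**The Schedule.** Set $\rho:=1-\mu/4$, $q:=1-\mu/16$, $K:=\lceil8\mu^{-1}\log N\rceil$ and $\bar\gamma:=\mu/(1024R^2)$. Let $a_0:=w_0$. Given $T$, epoch $k=1,\dots,K$ runs (R-tron) with anchor $a_{k-1}$ and
$$n_k:=\Big\lceil\max\Big\{\frac{\mu N}{128}q^{K-k},\ \frac N{8K}\Big\}\Big\rceil,\qquad\gamma_k:=\min\{T/n_k,\ \bar\gamma\}.$$
Call its result $\tilde a_k$. If $B=\infty$, set $a_k:=\tilde a_k$.

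If $B<\infty$, we add a median-of-means test. Draw $J:=2\lceil8\log N\rceil+1$ blocks of $\ell:=\lceil16\alpha\rceil$ fresh features, and average $(x^\top(\tilde a_k-w_0))^2$ within each block. Set $a_k:=w_0$ if the median of these averages exceeds $6B^2$, and $a_k:=\tilde a_k$ otherwise.

The output $\hat w$ is one of $a_0,\dots,a_K$. Its index is drawn independently of the data, with probabilities $\pi_k\propto\rho^{K-k}$. Our results on (R-tron) assume
$$N\ge2,\qquad N\ge8K,\qquad\text{and, if }B<\infty,\quad N\ge4KJ\ell. \tag{1}$$
Then $2\sum_kn_k\le2(N/8+N/8+K)\le3N/4$, so at most $N$ samples are used, each once. The algorithm stores a constant number of vectors. Finally, put
$$T_{\exp}:=\frac{\bar\gamma N}{8K}\eqsim\frac{\mu^2N}{R^2\log N},\qquad T_{\max}:=\frac{\bar\gamma\mu N}{128}\eqsim\frac{\mu^2N}{R^2}.$$
Condition (1) gives $\log N\ge2$, hence $8K\ge128/\mu$ and $T_{\exp}\le T_{\max}$.

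**Notation.** The symbols $\lesssim,\gtrsim,\eqsim$ hide absolute constants, and $\log$ is natural. We write $\|v\|_A^2:=v^\top Av$ and $\|v\|_{H^{-1}}:=\sup\{v^\top v':\|v'\|_H\le1\}$. Functions of $H$, including minima, are defined through its eigenvalues. By Cauchy–Schwarz, every square-integrable scalar $\xi$ satisfies
$$\|\mathbb E[\xi x]\|_{H^{-1}}^2\le\mathbb E\xi^2. \tag{2}$$
We measure misspecification by $\zeta:=\|\mathbb E[\epsilon x]\|_{H^{-1}}$.

## 4 Well-Specified Neuron Regression

The problem is *well-specified* if $\mathbb E[y\mid x]=\phi(x^\top w_*)$. In that case $\zeta=0$, and $\Delta(w)=\mathcal R(w)-\mathcal R(w_*)$ is the excess risk. The two lemmas below hold whether or not the problem is well-specified.

**Excess Risk Landscape.** The error made by replacing $\phi$ with a function of slope one is
$$h_w(x):=x^\top(w-w_*)-\phi(x^\top w)+\phi(x^\top w_*).$$

**Lemma 4.1 (Landscape).** *For every $w$, we have $|h_w(x)|\le|x^\top(w-w_*)|$ and*
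$$\Delta(w)\le\Psi(w)\le\|w-w_*\|_H^2,\qquad\mathbb E\,h_w(x)^2\le\|w-w_*\|_H^2-\Psi(w).$$

**A Key Lemma.** One epoch turns the last inequality into progress.

**Lemma 4.2 (One epoch).** *Suppose that Assumptions 3.2 and 3.3 hold. Run one epoch of (R-tron) with a deterministic anchor $a$ and stepsize $\gamma\le\bar\gamma$, and put $T=\gamma n$. Then*
$$\mathbb E\|\tilde a-w_*\|_H^2\le\Big(1+\frac\mu8\Big)\|a-w_*\|_H^2-\Psi(a)+\mathcal E(T,n),$$
*where*
$$\mathcal E(T,n):=\frac{35}\mu\big(\mathrm{Bias}(T)+\zeta^2\big)+\frac{8\sigma^2D(T)+64M(T)W(T)}n .$$

Our main result is stated in terms of
$$\mathrm{Err}(T):=\frac{\sigma^2D(T)+M(T)W(T)}N+\begin{cases}\mathrm{Bias}(T),&0<T\le T_{\exp},\\ \overline{\mathrm{Bias}}(T),&T_{\exp}<T\le T_{\max}.\end{cases}$$

**Theorem 4.3 (Risk bounds for restarted GLM-tron).** *Suppose that the problem is well-specified, and that Assumptions 3.2–3.4 and condition (1) hold.*

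*(A) For every $0<T\le T_{\max}$,*
$$\mathbb E\Delta(\hat w)\lesssim\mu^{-1}\,\mathrm{Err}(T),\qquad\mathbb E\|\hat w-w_*\|_H^2\lesssim\mu^{-2}\,\mathrm{Err}(T).$$

*(B) If also $B=\infty$, $T\le T_{\exp}$ and $\mathbb E[\epsilon^2xx^\top]=\sigma^2H$, then*
$$\mu^{-2}\,\mathbb E\Delta(\hat w)\ge\mathbb E\|\hat w-w_*\|_H^2\gtrsim\mathrm{Bias}(3T)+\frac{\sigma^2D(T)}{\mu N}.$$

For fixed $\mu$ and $\alpha W(T)\lesssim\sigma^2$, the two parts agree up to constants and a factor 3 in the horizon. The factor $\mu^{-2}$ in the variance of the parameter error is necessary in general, because $\phi(s)=\mu s$ gives linear regression with noise variance $\sigma^2/\mu^2$. We do not claim that the other powers of $\mu$ are optimal.

**Comparison in the Symmetric Case.** For symmetric hypercontractive features and $\phi=\mathrm{ReLU}$, Theorem 4.7(A) of Wu et al. (2023) bounds the excess risk by a constant times
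$$\Big\|\prod_{t=1}^N\Big(I-\frac{\gamma_t}2H\Big)u\Big\|_H^2+\Big(\sigma^2+\alpha\sum_{i\le k^*}\frac{u_i^2}{\gamma_0N_{\rm eff}}+\alpha\sum_{i>k^*}\lambda_iu_i^2\Big)\frac{D_{\rm eff}}{N_{\rm eff}}. \tag{3}$$
Here $N_{\rm eff}=N/\log_2N$ and $D_{\rm eff}=k^*+\gamma_0^2N_{\rm eff}^2\sum_{i>k^*}\lambda_i^2$ for an arbitrary $k^*$. The stepsize starts at $\gamma_0$ and is halved every $N_{\rm eff}$ steps.

Take $\mu=1/2$, $R^2=\alpha\operatorname{tr}H$ and $T=2\gamma_0N_{\rm eff}\ge\sum_t\gamma_t$. Since $1-s/2\ge e^{-s}$ on $[0,1]$, $\mathrm{Bias}(T)$ is at most the first term of (3). Also $D(T)\le4D_{\rm eff}$, and $\sigma^2+\alpha W(T)$ is at most the factor multiplying $D_{\rm eff}/N_{\rm eff}$. Theorem 4.3 therefore gives (3) with $D_{\rm eff}/N$ in place of $D_{\rm eff}/N_{\rm eff}$.

This comparison needs $\gamma_0\le c/(\alpha\operatorname{tr}H)$, for an absolute constant $c$ smaller than theirs. Wu et al. (2023) also remove the logarithm by averaging all iterates, but the bias then decays only polynomially.

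**Corollary 4.4 (Rates).** *Under the conditions of Theorem 4.3(A), let $\|H^{-s}u\|=O(1)$ for some $s\ge0$. In this corollary, $O(\cdot)$ may depend on the constants in the assumptions and on $s,\nu$.*

1. *If $\lambda_i=O(i^{-\nu})$ with $\nu>1$, a suitable $T$ gives $\mathbb E\Delta(\hat w)=O\big(N^{-\frac{\nu(1+2s)}{\nu(1+2s)+1}}\big)$.*
2. *If $\lambda_i=O(2^{-i})$, then $T=T_{\max}$ gives $\mathbb E\Delta(\hat w)=O(\log N/N)$.*

The first exponent is the minimax exponent for least squares (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018), which is the case $\phi(z)=z$ of our setting. It is attained for all $s$, without saturation.

**Applications in the Classical Regime.** In finite dimension we obtain a fast rate that does not involve the smallest eigenvalue of $H$.

**Corollary 4.5 (Finite dimension).** *Under the conditions of Theorem 4.3(A), if $\dim\mathbb H=d$ and $T=T_{\max}$, then*
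$$\mathbb E\Delta(\hat w)\lesssim\frac{\sigma^2d}{\mu N}+\frac{R^2\|w_0-w_*\|^2}{\mu^3N}.$$

## 5 Misspecified Neuron Regression

We now make no assumption on $\mathbb E[y\mid x]$. Let $w_*$ minimize $\mathcal R$, and put $\mathrm{OPT}:=\mathcal R(w_*)$.

**Theorem 5.1 (Misspecified risk bound).** *Suppose that Assumptions 3.2–3.4 and condition (1) hold. For every $0<T\le T_{\max}$,*
$$\mathbb E\mathcal R(\hat w)\lesssim\mathrm{OPT}+\mu^{-1}\big(\zeta^2+\mathrm{Err}(T)\big)\lesssim\mu^{-1}\big(\mathrm{OPT}+\mathrm{Err}(T)\big).$$

In the symmetric ReLU case, Theorem 5.2 of Wu et al. (2023) bounds the risk by a constant times the sum of (3) and
$$\mathrm{OPT}+\alpha\big(\mathrm{OPT}+\|w_*\|_H^2\big)D_{\rm eff}/N_{\rm eff}.$$
The part containing $\|w_*\|_H^2$ remains even when there is no noise and $w_0=w_*$. Theorem 5.1 has no such term.

## 6 Comparing Restarted GLM-tron with GLM-tron

In this section $\phi=\mathrm{ReLU}$ and the problem is well-specified. Define the *asymmetry* $\theta$ by
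$$\omega(w):=\mathbb E\big[(|x^\top w|-|x^\top w_*|)\,x\big],\qquad\theta:=\sup_{w\ne w_*}\frac{\|\omega(w)\|_{H^{-1}}}{\|w-w_*\|_H}.$$
By (2), $\theta\le1$. Under the symmetry assumption of Wu et al. (2023), $\theta=0$. We also need a larger effective dimension,
$$\tilde D(T):=\sum_i\min\{T\lambda_i,T^2\lambda_i^2\}\ge D(T).$$

**Theorem 6.1 (Risk upper bound for GLM-tron).** *Suppose that Assumptions 3.2 and 3.3 hold with $\alpha<\infty$, and that $\theta\le1/2$. Run (GLM-tron) for $N=2n$ steps with constant stepsize $2\gamma$, where $\gamma\le1/(64\alpha\operatorname{tr}H)$. Put $T=\gamma n$ and $\bar w=\frac1n\sum_{t=n+1}^{2n}w_t$. Then*
$$\mathbb E\Delta(\bar w)\lesssim\mathrm{Bias}(T)+\big(\sigma^2+\alpha W(T)\big)\frac{D(T)}N+\theta^2\Big(W(T)+\frac{\sigma^2\tilde D(T)}N\Big).$$

Suppose that $d,\alpha,\sigma,\operatorname{tr}H$ and $\|u\|$ are bounded. The bound is then $O(1/T+1/N+\theta^2T/N)$, and tuning $T$ gives $O(1/N+\theta/\sqrt N)$. The next theorem shows that the second term cannot be removed.

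**Theorem 6.2 (Failure of GLM-tron).** *For every $N\ge1$ and $\theta\in(0,1/2]$, there is a well-specified ReLU problem in $\mathbb R^2$ with asymmetry $\theta$, and an initialization with $\|w_0-w_*\|=1$, such that the following hold.*

*(A) Assumptions 3.2–3.4 hold with $R^2=\alpha=2$, $\sigma=1$, $\mu=1/4$ and $B=\infty$. Hence, under (1), (R-tron) with $T=T_{\max}$ has $\mathbb E\Delta(\hat w)\lesssim1/N$.*

*(B) For all deterministic $\gamma_1,\dots,\gamma_N\in[0,1]$, every convex combination $\bar w$ of the (GLM-tron) iterates $w_0,\dots,w_N$ with deterministic weights satisfies*
$$\mathbb E\Delta(\bar w)\gtrsim\theta/\sqrt N .$$

On this problem, (3) is $O(\log N/N)$ when $\gamma_0$ is a small constant. So (3) fails for (GLM-tron) once exact symmetry is dropped, even with curvature and bounded features. The problem depends on $N$ only through the second eigenvalue of $H$.

## 7 Proof Sketch

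This section is informal.

**Upper Bounds.** An epoch with anchor $a$ is least-squares SGD on the labels $x^\top w_*+\epsilon+h_a(x)$. Its mean error is
$$\mathbb E[\tilde a-w_*]=Pu+(I-P)H^{-1}\,\mathbb E\big[(\epsilon+h_a(x))\,x\big],$$
where $P$ is a function of $H$ with $0\preceq P\preceq e^{-TH}$. The first term is the bias of linear regression, and it does not depend on $a$. By (2) and Lemma 4.1, the second has $H$-norm at most $\zeta+\sqrt{1-\mu}\,\|a-w_*\|_H$ in the region of curvature. The error therefore contracts to the level of linear regression, however the nonlinearity mixes the eigendirections.

A warm start would replace $Pu$ by $P(a-w_*)$. Since $P$ may have eigenvalues close to one, this argument would then give no contraction.

**Failure of GLM-tron.** Steps of size $\gamma$ make a strong coordinate fluctuate at scale $\sqrt\gamma$. The term $\omega$ converts these fluctuations into a one-sided drift of a weak coordinate, whose eigenvalue we call $\lambda$.

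If the stepsizes sum to less than $1/\lambda$, the weak coordinate is not learned, and the risk is at least of order $\lambda$. Otherwise the average stepsize is at least $1/(\lambda N)$, and the drift costs at least of order $\theta^2/(\lambda N)$. The two costs balance at $\lambda\eqsim\theta/\sqrt N$.

## 8 Conclusion

Under local curvature, a monotone Lipschitz neuron can be learned in one pass with the dimension-free risk bounds of linear regression. GLM-tron does not achieve these bounds without symmetry, and its restarted form does. Our guarantees are in expectation, use unoptimized constants, and require a known lower bound on the curvature. Adapting to an unknown $\mu$ is left open.

## References

- Agarwal, A., Kakade, S., Karampatziakis, N., Song, L., and Valiant, G. Least squares revisited: Scalable approaches for multi-class prediction. *ICML*, 2014.
- Bach, F. and Moulines, E. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
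- Bai, J., Christmann, A., and Shi, L. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237, 2025.
- Bartlett, P., Long, P., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 2020.
- Beugnot, G., Mairal, J., and Rudi, A. Beyond Tikhonov: Faster learning with self-concordant losses via iterative regularization. *NeurIPS*, 2021.
- Blanchard, G. and Mücke, N. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.*, 2018.
- Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 2007.
- Chen, Q., Ding, S., and Fang, C. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
- Diakonikolas, I., Goel, S., Karmalkar, S., Klivans, A., and Soltanolkotabi, M. Approximation schemes for ReLU regression. *COLT*, 2020.
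- Dieuleveut, A., Durmus, A., and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
- Ding, M., Lei, M., Wang, S., Zheng, T., Wang, D., and Xu, J. Nearly optimal differentially private ReLU regression. arXiv:2503.06009, 2025.
- Frei, S., Cao, Y., and Gu, Q. Agnostic learning of a single neuron with gradient descent. *NeurIPS*, 2020.
- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., and Sidford, A. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.
- Jiang, L. and Pananjady, A. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
- Kakade, S., Kalai, A., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
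- Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019.
- Wang, P., Zarifis, N., Diakonikolas, I., and Diakonikolas, J. Robustly learning a single neuron via sharpness. *ICML*, 2023.
- Wu, J., Zou, D., Braverman, V., Gu, Q., and Kakade, S. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. *ICML*, 2022.
- Wu, J., Zou, D., Chen, Z., Braverman, V., Gu, Q., and Kakade, S. Finite-sample analysis of learning high-dimensional single ReLU neuron. *ICML*, 2023. arXiv:2303.02255.
- Zhang, Y., Huo, D., Chen, Y., and Xie, Q. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. *SIGMETRICS*, 2024.
- Zou, D., Wu, J., Braverman, V., Gu, Q., and Kakade, S. Benign overfitting of constant-stepsize SGD for linear regression. *COLT*, 2021.

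## Appendix A. The Curvature Assumption

**Proof of Proposition 3.5.**

(A) Applying both sides of the hypothesis to $w$ gives $\mathbb E[|x^\top w|\,x]=0$. Thus $\mathbb E[\mathrm{ReLU}(x^\top w)\,x]=Hw/2$, and $\Psi(w)=\frac12\|w-w_*\|_H^2$.

(B) Choose $H$-orthonormal $v,v'$ whose span contains $w$ and $w_*$. The integrand of $\Psi(w)$ is a non-negative function of $(x^\top v,x^\top v')$. Its expectation is therefore at least $\beta$ times its Lebesgue integral over the disc. Lebesgue measure on the disc is symmetric and has second moment $\frac{\pi r^4}4I$. By the computation in (A), the integral equals $\frac{\pi r^4}8\|w-w_*\|_H^2$.

(C) Let $z=x^\top(w-w_*)$ with $\mathbb Ez^2\le25B^2$, and put $L=5B\sqrt{2\alpha/\kappa}$. On the event $l\le x^\top w_*\le l'$, the integrand of $\Psi(w)$ is at least
$$c_0|z|\min\{|z|,\tau\}\ge c_0\min\{1,\tau/L\}\,z^2\,\mathbb 1\{|z|\le L\}.$$
This event contributes at least $\kappa\,\mathbb Ez^2$ to $\mathbb Ez^2$. On the other hand,
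$$\mathbb E[z^2\mathbb 1\{|z|>L\}]\le\alpha(\mathbb Ez^2)^2/L^2\le\tfrac\kappa2\,\mathbb Ez^2 .$$
Subtracting proves the claim. ∎

Now let $\phi'$ be continuous and positive, and take $l'=-l=2\sqrt\alpha\,\|w_*\|_H$. If $w_*\neq0$, hypercontractivity gives
$$\mathbb E[xx^\top\mathbb 1\{|x^\top w_*|>l'\}]\preceq\mathbb E[(x^\top w_*)^2xx^\top]/l'^2\preceq H/4 .$$
If $w_*=0$, the left side vanishes. So (C) applies with $\kappa=3/4$, $\tau=1$ and $c_0=\min_{|s|\le l'+1}\phi'(s)$.

## Appendix B. Well-Specified Setting

We keep $\zeta$ in the upper bounds so that they also apply in Appendix C.

### B.1 Proof of Lemma 4.1

Put $z=x^\top(w-w_*)$. Then $\phi(x^\top w)-\phi(x^\top w_*)=cz$ for some random $c\in[0,1]$, and $h_w(x)=(1-c)z$. The claims follow from $c^2\le c\le1$ and $(1-c)^2\le1-c$. ∎

### B.2 A Linear Recursion

Fix $\gamma\le1/\lambda_1$ and $n$, and put $T=\gamma n$. In this subsection and the next, we omit the argument $T$. For a random sequence $z_0,\dots,z_{2n}$, write
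$$\bar z:=\frac1n\sum_{t=n+1}^{2n}z_t,\qquad[z]^2:=\frac1{2n}\sum_{t=0}^{2n-1}\mathbb E\|z_t\|_H^2 .$$
Define
$$P:=\frac1n\sum_{s=n+1}^{2n}(I-\gamma H)^s,\qquad G_t:=\frac\gamma n\sum_{s=\max\{t,n+1\}}^{2n}(I-\gamma H)^{s-t},$$
$$Q:=n^{-2}\min\{T^2H,H^{-1}\},\qquad V:=\gamma\min\{I,2TH\}.$$

**Lemma B.1.** *Let $z_t=(I-\gamma H)z_{t-1}+\gamma\xi_t$ for $1\le t\le2n$.*

*(A) We have $\bar z=Pz_0+\sum_tG_t\xi_t$, where*
$$(I-\gamma H)^{2n}\preceq P\preceq e^{-TH},\qquad\sum_tG_t=H^{-1}(I-P),\qquad0\preceq G_tH\preceq I/n,\qquad G_tHG_t\preceq Q .$$
*Moreover $\operatorname{tr}(QH)=D/n^2$, and Assumption 3.2 gives $\mathbb E[(x^\top Qx)xx^\top]\preceq(M/n^2)H$.*

*(B) If $z_0=u$ and all $\xi_t=0$, then $[z]^2\le W$.*

*(C) If $z_0=0$, then $[z]^2\le\frac1{2n}\sum_t\mathbb E\|\xi_t\|_{H^{-1}}^2$.*

*(D) If $z_0=0$ and the $\xi_t$ are square-integrable martingale differences, then $[z]^2\le\frac1{2n}\sum_t\mathbb E\|\xi_t\|_V^2$.*

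*Proof.* Work in an eigendirection with eigenvalue $\lambda$, where
$$z_t=(1-\gamma\lambda)^tz_0+\gamma\sum_{s=1}^t(1-\gamma\lambda)^{t-s}\xi_s .$$
Averaging and summing geometric series gives the identities in (A) and the bounds on $P$. It also gives $0\le G_t\le\min\{\gamma,1/(n\lambda)\}$, from which the bounds on $G_t$ follow. The last claim of (A) uses $\|Q\|\le T/n^2$ and the two parts of Assumption 3.2.

Next,
$$\lambda\sum_{j=0}^{2n-1}(1-\gamma\lambda)^{2j}\le\min\{2n\lambda,1/\gamma\}.$$
This proves (B). Together with the orthogonality of martingale differences, it proves (D).

For (C), the sequence $\sqrt\lambda\,z$ is the convolution of $\xi/\sqrt\lambda$ with the kernel $\gamma\lambda(1-\gamma\lambda)^j$. This kernel has $\ell_1$ norm at most one, so Young's inequality applies. ∎

### B.3 Proof of Lemma 4.2

Write $h=h_a$, $r=\|a-w_*\|_H$ and $e_t=v_t-w_*$. Then (R-tron) becomes
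$$e_t=(I-\gamma x_tx_t^\top)e_{t-1}+\gamma\big(\epsilon_t+h(x_t)\big)x_t,\qquad e_0=u. \tag{4}$$
All iterates have finite second moments, by induction and Assumptions 3.2 and 3.3. Put $b_\epsilon=\mathbb E[\epsilon x]$ and $b=b_\epsilon+\mathbb E[h(x)x]$. By (2) and Lemma 4.1,
$$\|b\|_{H^{-1}}\le\zeta+\sqrt{r^2-\Psi(a)}\le\zeta+r. \tag{5}$$

**The Mean.** We have $\mathbb Ee_t=(I-\gamma H)\mathbb Ee_{t-1}+\gamma b$. By Lemma B.1(A),
$$\mathbb E\bar e=Pu+H^{-1}(I-P)b. \tag{6}$$
Hence $\|\mathbb E\bar e\|_H\le\sqrt{\mathrm{Bias}}+\zeta+\sqrt{r^2-\Psi(a)}$. The inequality $(s+s')^2\le(1+\frac\mu{16})s^2+(1+\frac{16}\mu)s'^2$ gives
$$\|\mathbb E\bar e\|_H^2\le\Big(1+\frac\mu{16}\Big)r^2-\Psi(a)+\frac{34}\mu\big(\mathrm{Bias}+\zeta^2\big). \tag{7}$$

To bound the fluctuations, split $e_t=f_t+g_t$, where $f_0=u$, $g_0=0$ and
$$f_t=(I-\gamma x_tx_t^\top)f_{t-1}+\gamma h(x_t)x_t+\gamma b_\epsilon,\qquad g_t=(I-\gamma x_tx_t^\top)g_{t-1}+\gamma(\epsilon_tx_t-b_\epsilon).$$

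**Noise Part.** We use a standard covariance induction (cf. Jain et al., 2018). The vector $g_{t-1}$ has mean zero and is independent of $(x_t,y_t)$, so terms linear in $g_{t-1}$ vanish in expectation. Thus $C_t:=\mathbb E[g_tg_t^\top]$ satisfies
$$C_t\preceq\mathbb E\big[(I-\gamma xx^\top)C_{t-1}(I-\gamma xx^\top)\big]+\gamma^2\sigma^2H .$$
If $C_{t-1}\preceq\gamma\sigma^2I$, then since $\gamma R^2\le1$,
$$C_t\preceq\gamma\sigma^2(I-2\gamma H+\gamma^2R^2H)+\gamma^2\sigma^2H\preceq\gamma\sigma^2I .$$
So $C_t\preceq\gamma\sigma^2I$ for all $t$.

Now write $g_t=(I-\gamma H)g_{t-1}+\gamma\xi_t$, where $\xi_t$ is $(\epsilon_t-x_t^\top g_{t-1})x_t$ minus its conditional mean given the past. Then
$$\mathbb E[\xi_t\xi_t^\top]\preceq\mathbb E[\epsilon^2xx^\top]+\mathbb E[(x^\top C_{t-1}x)xx^\top]\preceq2\sigma^2H .$$
By orthogonality and Lemma B.1(A),
$$\mathbb E\|\bar g\|_H^2\le2n\cdot2\sigma^2\operatorname{tr}(QH)=4\sigma^2D/n. \tag{8}$$

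**Signal Part.** Write $f_t=(I-\gamma H)f_{t-1}+\gamma b+\gamma\eta_t$, where $\eta_t$ is $(h(x_t)-x_t^\top f_{t-1})x_t$ minus its conditional mean. Since $|h(x)|\le|x^\top(a-w_*)|$,
$$\mathbb E\|\eta_t\|^2\le2R^2\big(r^2+\mathbb E\|f_{t-1}\|_H^2\big),\qquad\mathbb E\|\eta_t\|_Q^2\le\frac{2M}{n^2}\big(r^2+\mathbb E\|f_{t-1}\|_H^2\big).$$
Apply Lemma B.1(B), (C) and (5) to $\mathbb Ef$. Apply Lemma B.1(D), with $V\preceq\gamma I$, to $f-\mathbb Ef$. This gives
$$[f]^2=[\mathbb Ef]^2+[f-\mathbb Ef]^2\le3(W+\zeta^2+r^2)+2\gamma R^2\big(r^2+[f]^2\big).$$
As $2\gamma R^2\le1/2$, it follows that $r^2+[f]^2\le8(r^2+W+\zeta^2)$. Therefore
$$\mathbb E\|\bar f-\mathbb E\bar f\|_H^2\le\sum_{t=1}^{2n}\mathbb E\|\eta_t\|_Q^2\le\frac{32M}n\big(r^2+W+\zeta^2\big). \tag{9}$$

**Combining the Parts.** We have
$$\mathbb E\|\bar e\|_H^2\le\|\mathbb E\bar e\|_H^2+2\,\mathbb E\|\bar g\|_H^2+2\,\mathbb E\|\bar f-\mathbb E\bar f\|_H^2 .$$
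Insert (7)–(9). For the terms $r^2$ and $\zeta^2$ coming from (9), use $64M/n\le64\gamma R^2\le\mu/16$. Since $\bar e=\tilde a-w_*$, this proves the lemma. ∎

### B.4 Proof of Theorem 4.3(A)

Without assuming that the problem is well-specified, we prove
$$\mathbb E\Psi(\hat w)+\mu\,\mathbb E\|\hat w-w_*\|_H^2\lesssim\mu^{-1}\big(\zeta^2+\mathrm{Err}(T)\big). \tag{10}$$
Part (A) then follows from $\zeta=0$ and $\Delta\le\Psi$.

Put $\delta=N^{-2}$ and $\tilde a_0=w_0$, and define
$$U_k=\mathbb E\|a_k-w_*\|_H^2,\qquad\tilde U_k=\mathbb E\|\tilde a_k-w_*\|_H^2,\qquad\Psi_k=\mathbb E\Psi(a_k).$$

**The Test.** We claim that
$$U_k\le\tilde U_k+\delta U_0,\qquad\Psi_k\ge\mu U_k-\mu\delta\tilde U_k. \tag{11}$$
This is immediate if $k=0$ or $B=\infty$. Otherwise, condition on $\tilde a_k$ and let $s=\|\tilde a_k-w_0\|_H^2$. By Chebyshev's inequality and hypercontractivity, a block average leaves $[s/2,3s/2]$ with probability at most $4\alpha/\ell\le1/4$. By Hoeffding's inequality, the median leaves this interval with probability at most $e^{-J/8}\le\delta$. Call this event a failure.

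Replacing $\tilde a_k$ by $w_0$ increases the error only if $\|\tilde a_k-w_*\|_H<\|u\|_H\le B$. In that case $s\le4B^2$, so replacement requires a failure. This gives the first inequality in (11).

Next, $\|a_k-w_*\|_H>5B$ is possible only if $a_k=\tilde a_k$ and $s>16B^2$, which again requires a failure. This event contributes at most $\delta\tilde U_k$ to $U_k$. Assumption 3.4 applies on its complement, and $\Psi\ge0$ everywhere. This gives the second inequality.

**The Recursion.** Let $T_k=\gamma_kn_k$ and $\mathcal E_k=\mathcal E(T_k,n_k)$. Apply Lemma 4.2 conditionally on $a_{k-1}$, and use (11) on half of $\Psi_{k-1}$. Since $\delta\le1/4$,
$$\begin{aligned}\tilde U_k&\le\Big(1-\frac{3\mu}8\Big)U_{k-1}+\frac{\mu\delta}2\tilde U_{k-1}-\frac12\Psi_{k-1}+\mathcal E_k\\&\le\rho\,\tilde U_{k-1}-\frac12\Psi_{k-1}+\mathcal E_k+\delta U_0 .\end{aligned}$$
Multiply by $\rho^{K-k}$ and sum. For every $0\le m\le K$,
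$$\rho^{K-m}\tilde U_m+\frac12\sum_{k=1}^m\rho^{K-k}\Psi_{k-1}\le Z:=\rho^KU_0+\sum_{k=1}^K\rho^{K-k}(\mathcal E_k+\delta U_0). \tag{12}$$
Taking $m=K$ and using $\Psi_K\le U_K\le\tilde U_K+\delta U_0$, we get $\sum_{k=0}^K\rho^{K-k}\Psi_k\le3Z$. Then (11) and (12) give
$$\sum_{k=0}^K\rho^{K-k}U_k\le\frac{3Z}\mu+\delta(K+1)Z\le\frac{4Z}\mu .$$
As $\rho^K\le\delta$, we have $\sum_{k=0}^K\rho^{K-k}\ge2/\mu$. Hence
$$\mathbb E\Psi(\hat w)\le\tfrac32\mu Z,\qquad\mathbb E\|\hat w-w_*\|_H^2\le2Z .$$

**Bounding $Z$.** Put $j=K-k$. We have $T_k=\min\{T,\bar\gamma n_k\}\in[q^jT,T]$, and $T_k=T$ if $T\le T_{\exp}$. Consequently
$$D(T_k)\le D(T),\quad M(T_k)\le M(T),\quad W(T_k)\le q^{-j}W(T),\quad\mathrm{Bias}(T_k)\le q^{-2j}\,\overline{\mathrm{Bias}}(T).$$
Also $1/n_k\le128q^{-j}/(\mu N)$. In both ranges of $T$, it follows that
$$\mathcal E_k\lesssim\mu^{-1}q^{-2j}\big(\zeta^2+\mathrm{Err}(T)\big).$$
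Since $\rho/q^2\le1-\mu/8$, summation gives
$$Z\lesssim\mu^{-2}\big(\zeta^2+\mathrm{Err}(T)\big)+\frac{U_0}{\mu N^2}.$$

It remains to show that $U_0/N^2\lesssim\mathrm{Err}(T)$. Coordinates with $T\lambda_i\le1$ contribute at most $e^2\,\mathrm{Bias}(T)$ to $U_0$. If $T\lambda_i>1$, then $M(T)\ge1$ and $T\lambda_i\le T_{\max}R^2\le N$. Thus $\lambda_iu_i^2/N^2\le M(T)u_i^2/(TN)$, and these terms sum to at most $M(T)W(T)/N$. This proves (10). ∎

### B.5 Proof of Theorem 4.3(B)

Here $a_k=\tilde a_k$, $T_k=T$ and $\zeta=0$. Fix $k\ge1$, condition on $a_{k-1}$, and use the notation of B.3.

**Bias.** Since $1-s\ge e^{-3s/2}$ on $[0,1/2]$, we have $P\succeq e^{-3TH}$, and both sides are functions of $H$. By (5) and (6),
$$\sqrt{\mathrm{Bias}(3T)}\le\|Pu\|_H\le\|\mathbb E\bar e\|_H+r .$$
Squaring and taking expectations gives $\mathrm{Bias}(3T)\le2U_k+2U_{k-1}$.

**Variance.** Write (4) as $e_t=(I-\gamma H)e_{t-1}+\gamma b+\gamma\xi_t$. The martingale difference $\xi_t$ is $\epsilon_tx_t$ plus a function of $x_t$ and the past. These two parts are uncorrelated because $\mathbb E[\epsilon\mid x]=0$. Hence $\mathbb E[\xi_t\xi_t^\top]\succeq\sigma^2H$.

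For $t>n$, we have $nG_tH=I-(I-\gamma H)^{2n-t+1}$. For at least $n/2$ such indices, the exponent is at least $n/2$. For these,
$$nG_tH\succeq I-e^{-TH/2}\succeq\tfrac13\min\{I,TH\}.$$
Therefore
$$U_k\ge\sigma^2\sum_t\operatorname{tr}(G_t^2H^2)\ge\frac{\sigma^2D(T)}{18n_k}.$$
The maximum in the definition of $n_k$ lies in $[1,\mu N/128]$, so $n_k\le\mu N/64$.

**Averaging.** Multiply the bias and variance bounds by $\pi_k$ and sum over $k\ge1$. Since $\sum_{k\ge1}\pi_k\ge1/2$ and $\pi_k\le\frac43\pi_{k-1}$, we obtain the stated lower bound on $\sum_k\pi_kU_k=\mathbb E\|\hat w-w_*\|_H^2$.

Finally, Assumption 3.4 and Cauchy–Schwarz give
$$\mu\|w-w_*\|_H^2\le\Psi(w)\le\sqrt{\Delta(w)}\,\|w-w_*\|_H ,$$
so $\Delta(w)\ge\mu^2\|w-w_*\|_H^2$. ∎

### B.6 Proofs of Corollaries 4.4 and 4.5

For all $T$, we have $M(T)W(T)\le R^2\|u\|^2$ and $\overline{\mathrm{Bias}}(T)\le\|u\|^2/T$. Corollary 4.5 follows from $D(T)\le d$. Part 2 of Corollary 4.4 follows from $D(T_{\max})=O(\log N)$.

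In part 1, for $T\ge1$ we have $D(T)=O(T^{1/\nu})$ and
$$\mathrm{Bias}(T)\le\|H^{-s}u\|^2\sup_{\lambda>0}\lambda^{1+2s}e^{-2T\lambda}=O(T^{-1-2s}).$$
Choose $T=N^{\nu/(\nu(1+2s)+1)}$. The exponent is less than one, so $T\le T_{\exp}$ for large $N$. ∎

## Appendix C. Misspecified Setting

**Proof of Theorem 5.1.** For every $w$,
$$\mathcal R(w)\le2\,\mathrm{OPT}+2\Delta(w)\le2\,\mathrm{OPT}+2\Psi(w).$$
Apply (10). By (2), $\zeta^2\le\mathbb E\epsilon^2=\mathrm{OPT}$. ∎

## Appendix D. Restarted GLM-tron versus GLM-tron

### D.1 Proof of Theorem 6.1

We omit the argument $T$. Let $e_t=w_t-w_*$, which has a finite second moment by induction. Since $2\,\mathrm{ReLU}(s)=s+|s|$,
$$e_t=(I-\gamma H)e_{t-1}-\gamma\,\omega(w_{t-1})+\gamma\eta_t,$$
where $\eta_t$ is $2(y_t-\phi(x_t^\top w_{t-1}))x_t$ minus its conditional mean. Using $\mathbb E[\epsilon\mid x]=0$, the Lipschitz property and hypercontractivity, we get for every $A\succeq0$
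$$\mathbb E\|\eta_t\|_A^2\le4\operatorname{tr}(AH)\big(\sigma^2+\alpha\,\mathbb E\|e_{t-1}\|_H^2\big). \tag{13}$$

Note that $\operatorname{tr}(VH)\le\min\{2\tilde D/n,\ \gamma\operatorname{tr}H\}$. Apply Lemma B.1(B), (C) and (D) to the contributions of $u$, $\omega$ and $\eta$, respectively. The triangle inequality gives
$$[e]\le\sqrt W+\theta\,[e]+\sqrt{8\sigma^2\tilde D/n}+2\sqrt{\alpha\gamma\operatorname{tr}H}\;[e].$$
The coefficients of $[e]$ on the right sum to at most $3/4$. Thus $[e]^2\lesssim W+\sigma^2\tilde D/n$.

By Lemma B.1(A),
$$\bar e=Pu-\sum_tG_t\,\omega(w_{t-1})+\sum_tG_t\eta_t .$$
The first term has squared $H$-norm at most $\mathrm{Bias}$. Since $\|G_t\,\omega(w_{t-1})\|_H\le\frac\theta n\|e_{t-1}\|_H$, the second has expected squared $H$-norm at most $4\theta^2[e]^2$. By (13) with $A=Q$, the third has expected squared $H$-norm at most $\frac{8D}n(\sigma^2+\alpha[e]^2)$.

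Insert the bound on $[e]^2$, and use $\alpha\tilde D/n\le\alpha\gamma\operatorname{tr}H\le1$. The result follows from $\Delta(\bar w)\le\|\bar e\|_H^2$. ∎

### D.2 Proof of Theorem 6.2

**The Problem.** Put $L=12\sqrt N/\theta\ge24$ and $\lambda=1/L$. Let $s,s'$ be independent random signs with $\mathbb Es=0$ and $\mathbb Es'=\theta$. Set
$$x=(s,\sqrt\lambda\,s'),\qquad y\sim\mathcal N(0,1)\text{ independent of }x,\qquad w_*=0,\qquad w_0=(0,-1).$$
Then $H=\operatorname{diag}(1,\lambda)$, $\|x\|^2\le2$ and $\|H^{-1/2}x\|^2=2$. So we may take $R^2=\alpha=2$ and $\sigma=1$.

The law of $x$ is at least $1-\theta$ times the uniform law on its four atoms. The uniform law is symmetric and has the same $H$. Hence
$$\Psi(w)=\Delta(w)=\mathbb E\,\mathrm{ReLU}(x^\top w)^2\ge\frac{1-\theta}2\|w\|_H^2\ge\frac14\|w\|_H^2. \tag{14}$$
With Corollary 4.5, this proves (A).

For $w=(w[1],w[2])$, write $p=w[1]$ and $z=\sqrt\lambda\,w[2]$, so that $x^\top w=sp+s'z$. Averaging first over $s$ gives
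$$\begin{aligned}\mathbb E|sp+s'z|&=\max\{|p|,|z|\},\\ \mathbb E\big[|sp+s'z|\,s'\big]&=\theta\max\{|p|,|z|\},\\ \mathbb E\big[|sp+s'z|\,s\big]&=\theta\operatorname{sgn}(pz)\min\{|p|,|z|\}.\end{aligned} \tag{15}$$
Thus $\|\omega(w)\|_{H^{-1}}=\theta\|w\|_H$, and the asymmetry is exactly $\theta$.

**The Drift.** Let $(p_t,z_t)$ correspond to the iterate $w_t$, and define
$$m_t:=\mathbb E\max\{|p_{t-1}|,|z_{t-1}|\},\qquad c_t:=-\mathbb Ez_t .$$
By (GLM-tron) and (15),
$$c_0=\sqrt\lambda,\qquad c_t=\Big(1-\frac{\gamma_t\lambda}2\Big)c_{t-1}+\frac{\gamma_t\lambda\theta}2\,m_t. \tag{16}$$
In particular, $c_t\ge0$. We show that $c_t\ge\sqrt\lambda/22$ for every $t\le N$.

Over any set of steps whose sizes sum to at most $L$, the product of the factors $1-\gamma_j\lambda/2$ is at least $1/2$. So if $\sum_{j\le t}\gamma_j\le L$, then $c_t\ge\sqrt\lambda/2$.

Otherwise, since each $\gamma_j\le1$, there is $t_0<t$ with $\Gamma:=\sum_{j=t_0+1}^t\gamma_j\in[L-1,L]$. In particular, $\Gamma\ge L/2\ge12$. By (16),
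$$c_t\ge\frac{\lambda\theta}4\sum_{j=t_0+1}^t\gamma_jm_j. \tag{17}$$

**The Fluctuations.** Put $\tau=\sqrt{\Gamma/(2N)}$ and $\chi_j=\max\{\mathbb E\cos(p_j/\tau),0\}\in[0,1]$. The first coordinate evolves as
$$p_j=p_j'+\gamma_jy_js_j,\qquad p_j':=p_{j-1}-\gamma_j\,\mathrm{ReLU}(x_j^\top w_{j-1})\,s_j .$$
The variable $y_js_j$ is standard normal and independent of $x_j$ and the past. Hence
$$\mathbb E\cos(p_j/\tau)=e^{-\gamma_j^2/(2\tau^2)}\,\mathbb E\cos(p'_j/\tau).$$
By (15), $\mathbb E|p_j'-p_{j-1}|\le\gamma_jm_j$. Since cosine is 1-Lipschitz,
$$\chi_j\le e^{-\gamma_j^2/(2\tau^2)}\chi_{j-1}+\frac{\gamma_jm_j}\tau,\qquad\chi_{j-1}\ge1-\frac{m_j}\tau .$$
If $\gamma_j\ge\tau^2$, the exponential factor is at most $e^{-\gamma_j/2}\le1-\gamma_j/3$. Therefore, for every $j$,
$$\chi_j-\chi_{j-1}\le-\frac{\gamma_j}3\,\mathbb 1\{\gamma_j\ge\tau^2\}+\frac{4\gamma_jm_j}{3\tau}.$$

Sum over $t_0<j\le t$. The left side sums to at least $-1$. The stepsizes below $\tau^2$ sum to at most $N\tau^2=\Gamma/2$. Thus
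$$\sum_{j=t_0+1}^t\gamma_jm_j\ge\frac{3\tau}4\Big(\frac\Gamma6-1\Big)\ge\frac{\tau\Gamma}{16}.$$
Substituting in (17), and using $\Gamma\ge L/2$ and $\theta/\sqrt N=12/L$, we get
$$c_t\ge\frac\theta{256}\sqrt{\frac LN}=\frac{12}{256}\sqrt\lambda\ge\frac{\sqrt\lambda}{22}.$$

**The Risk.** We have shown that $\mathbb Ew_t[2]\le-1/22$ for all $t\le N$. The same holds for every convex combination $\bar w$ with deterministic weights. By (14) and Jensen's inequality,
$$\mathbb E\Delta(\bar w)\ge\frac\lambda4\big(\mathbb E\bar w[2]\big)^2\ge\frac{\lambda}{4\cdot22^2}\gtrsim\frac\theta{\sqrt N}.$$
This proves (B). ∎
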